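# On the maximum rank one underapproximation of a positive array with two rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Levin (1985) found an explicit maximum rank one underapproximation for every positive 2 × J probability table. We give a short proof of his theorem. Once a denominator is cleared, the required bound says that a polygonal line lies under a concave parabola, and this need only be checked at the vertices of the line. The proof allows tied column ratios and identifies all optimal solutions. A closing remark gives a 5 × 2 table on which Levin's iterative algorithm stops short of the maximum.

---

**Given:** A 2 × J table $P=\{p_{ik}\}$, $J\ge2$, with positive entries that add up to 1. Its column totals are $p_{+k}=p_{1k}+p_{2k}$.

**Problem:** Determine the largest $\pi\in(0,1]$ for which $P=\pi rs'+(1-\pi)D$, where $r$ and $s$ are positive probability vectors and $D$ has non-negative entries. [nb: The value $\pi=1$ is admitted so that tables of rank one are covered.]

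**Equivalent problem:** Put $r=(x,1-x)'$ and $S=\pi s$. A suitable $D$ exists exactly when $P-rS'$ has no negative entry. So we are to maximize $\pi=\sum_k S_k$ over $0<x<1$ and $S_k>0$, under the constraints

$$xS_k\le p_{1k},\qquad (1-x)S_k\le p_{2k}\qquad(k=1,\dots,J).$$

A constraint is *active* if it holds with equality.

Both forms of the problem, and the formulas in the theorem below, are due to B. Levin (*On calculating maximum rank one underapproximations for positive arrays*, Columbia Biostatistics Technical Report B-48, 1985). The number $1-\max\pi$ is now known as the mixture index of fit for independence (Rudas, Clogg and Lindsay, *J. R. Statist. Soc. B* 56 (1994), 623–639).

Levin's is the only earlier proof of the 2 × J theorem known to us. It eliminates $r$, covers the simplex of vectors $s$ by $J(J+1)/2$ convex regions, and uses two lemmas to locate their extreme points. Pearson and Lladser (*Hidden independence in unstructured probabilistic models*, arXiv:2004.08710) likewise reduce the corresponding problem on $\{0,1\}^d$ to the vertices of polyhedra.

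We eliminate $S$ instead. That step is familiar: it occurs in steps [0] and [5] of Levin's algorithm and, for overapproximations, in Leplat, Nesterov, Gillis and Glineur (arXiv:2105.13646, §2.2.1). The function $L$ below is also familiar, being the Bayes risk curve of a two-hypothesis test apart from the normalization of the rows (see Reid and Williamson, arXiv:0906.1244, §2.5). What we add is the comparison of $L$ with a parabola. It replaces the regions and both lemmas, and it needs no differentiation, compactness argument or separate treatment of the boundary. None of the cited results is used in the proof.

## Explicit solution for two-row tables

Number the columns so that $p_{11}/p_{21}\ge\dots\ge p_{1J}/p_{2J}$, and write

$$x_k=\frac{p_{1k}}{p_{+k}},\qquad \omega_{jk}=\frac{p_{1j}/p_{2j}}{p_{1k}/p_{2k}}.$$

Then $1>x_1\ge\dots\ge x_J>0$.

**Theorem.** The largest feasible $\pi$ is $\pi^*=\max(\pi_1,\dots,\pi_J)$, where

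$$\pi_j=1-\sum_{k<j}p_{1k}(1-\omega_{kj}^{-1})-\sum_{k>j}p_{2k}(1-\omega_{jk}^{-1}).$$

Each $g$ with $\pi_g=\pi^*$ gives an optimal solution, namely $r=(x_g,1-x_g)'$ and

$$s_g=\Big(1+\sum_{k<g}\frac{p_{2k}}{p_{2g}}+\sum_{k>g}\frac{p_{1k}}{p_{1g}}\Big)^{-1},\qquad
s_k=\begin{cases}s_g\,p_{2k}/p_{2g}&(k<g)\\ s_g\,p_{1k}/p_{1g}&(k>g).\end{cases}$$

Its constraints are active in row 2 for $k\le g$ and in row 1 for $k\ge g$. There are no other optimal pairs $(r,s)$.

**Proof.** The two constraints in column $k$ together say that

$$x(1-x)\,S_k\le\min\{(1-x)p_{1k},\;x\,p_{2k}\}.\tag{1}$$

The minimum is $xp_{2k}$ for $x\le x_k$ and $(1-x)p_{1k}$ for $x\ge x_k$. For $0\le x\le1$, let $L(x)$ be the sum of these minima over $k$. The graph of $L$ is thus a polygonal line from $(0,0)$ to $(1,0)$ whose intermediate vertices lie over the points $x_j$.

At $x=x_j$, equality in (1) for all $k$ defines the feasible vector

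$$S_k=\begin{cases}
p_{2k}/(1-x_j)=p_{2k}+p_{1k}\,\omega_{kj}^{-1}&(k\le j)\\[1ex]
p_{1k}/x_j=p_{1k}+p_{2k}\,\omega_{jk}^{-1}&(k\ge j).
\end{cases}\tag{2}$$

Since $\sum_k p_{+k}=1$, its components add up to $\pi_j$. Hence $\pi_j$ is attained, and $L(x_j)=\pi_j\,x_j(1-x_j)$.

Every vertex of the polygonal line, the two ends included, therefore lies on or under the parabola $y=\pi^*x(1-x)$. The parabola is strictly concave, so the rest of the line lies strictly under it. Summing (1), we obtain for every feasible $(x,S)$

$$x(1-x)\sum_k S_k\;\le\;L(x)\;\le\;\pi^*\,x(1-x).$$

Thus $\sum_k S_k\le\pi^*$, with equality exactly when $x=x_g$ for some $g$ with $\pi_g=\pi^*$ and $S$ is given by (2) with $j=g$.

The equations (2) are then the stated active constraints. They also give $s_k/s_g=S_k/S_g=p_{2k}/p_{2g}$ for $k\le g$ and $s_k/s_g=p_{1k}/p_{1g}$ for $k\ge g$. The condition $\sum_k s_k=1$ now yields $s_g$. Q.E.D.

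**Remark.** The sequence $\pi_1,\dots,\pi_J$ can have several local maxima. For example,

$$P=\frac1{34}\begin{pmatrix}6&4&4&2&1\\1&2&4&4&6\end{pmatrix}
\quad\text{gives}\quad
(\pi_1,\dots,\pi_5)=\frac{(119,\,117,\,120,\,117,\,119)}{204}.$$

This has a consequence for Levin's algorithm, which seeks an underapproximation $RS'$ of a positive table $Q=\{q_{ik}\}$ of any size. The algorithm makes one run for each column of $Q$, starting with $R$ equal to that column normalized and with $S_k=\min_i q_{ik}/R_i$. For a non-empty set $B$ of columns, let $A$ be the set of rows with an active constraint in some column of $B$. A move is made only if $A$ omits some row and $m\sigma>\rho$, where

$$m=\min_{i\notin A,\;k\in B}\frac{q_{ik}}{R_iS_k},\qquad
\rho=\frac{\sum_{i\in A}R_i}{\sum_{i\notin A}R_i},\qquad
\sigma=\frac{\sum_{k\in B}S_k}{\sum_{k\notin B}S_k}.$$

The run stops when no $B$ permits a move.

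If $Q$ has two rows, the starting points are the solutions (2), so the algorithm finds $\pi^*$, as Levin observed. Now take $Q$ to be the 5 × 2 transpose of the table above, which has the same maximum as $P$. The first run starts at $R=(6,4,4,2,1)'/17$ and $S=(1/2,\,1/12)'$.

(a) Every constraint in column 1 is active, so neither $B=\{1\}$ nor $B=\{1,2\}$ permits a move.

(b) In column 2 the ratios $q_{i2}/(R_iS_2)$ are $1,3,6,12,36$. For $B=\{2\}$ we get $A=\{1\}$, $m=3$, $\sigma=1/6$ and $\rho=6/11$. Since $m\sigma=1/2<\rho$, there is again no move.

The first run therefore stops at $\pi=7/12=119/204$. So does the second, because $Q$ is unchanged when the order of its rows and the order of its columns are both reversed. But $\pi^*=120/204$. Levin's conjecture that the algorithm always reaches the global maximum is therefore false, as is the assertion about transposed tables in his closing remark. His theorem is unaffected.
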